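# A sharp Morse index bound in the robust Karush-Kuhn-Tucker conditions for interval-valued problems with concave uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider robust optimization problems with an interval-valued objective on a Banach space. The data are Lipschitz in the decision, the uncertainty sets are compact Hausdorff, and the constraints and their generalized gradients are upper semicontinuous. The theorem of Zhao and Bin provides multipliers, and one worst-case scenario per constraint, that satisfy a first-order condition. We show that these can be chosen so that the Lagrangian has Morse index, in a nonsmooth sense, at most $1+\sum_i(1+k_i)$. The sum runs over the active constraints, and $k_i$ is the covering dimension of the set of nearby worst-case scenarios. The bound requires that nearly worst scenarios can be selected continuously. This is so for constraints that are quasiconcave in the parameter on a convex set, or preconcave with a continuous kernel. The bound is attained. For data that are twice continuously differentiable in the decision, it limits the number of negative eigenvalues of a single Hessian, with no constraint qualification and no differentiability in the parameter.

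**Keywords:** Karush-Kuhn-Tucker conditions, robust optimization, interval-valued function, Morse index, covering dimension

**MSC 2020:** 90C46, 90C17, 49J52, 54C65

## 1 Introduction

Robust optimization asks for decisions that stay feasible for every value of an uncertain parameter [1]. An interval-valued objective allows for imprecise costs as well [2]. The two features meet in the problem

$$
\text{(IVROP)}\qquad \min\ f(x)=[f^L(x),f^U(x)]\quad\text{s.t.}\quad g_i(x,v_i)\le 0\quad \forall v_i\in V_i,\ i=1,\dots,m, \tag{1.1}
$$

where $x$ ranges over a Banach space $E$.

Zhao and Bin [3, Theorem 3.1] treated (1.1) for reflexive $E$, locally Lipschitz $f$ and sequentially compact $V_i$. Their constraints are upper semicontinuous and preconcave in $v_i$. In $x$ they are uniformly Lipschitz and Clarke regular, with upper semicontinuous generalized gradients. At a nondominated solution $x^*$ they obtain nonnegative multipliers, not all zero, and one worst-case scenario $v_i$ per constraint such that

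$$
0\in\lambda_L\partial f^L(x^*)+\lambda_U\partial f^U(x^*)+\sum_i\lambda_i\partial g_i(x^*,v_i),\qquad \lambda_ig_i(x^*,v_i)=0. \tag{1.2}
$$

Under a constraint qualification of Mangasarian-Fromovitz type, $\lambda_L+\lambda_U>0$.

Condition (1.2) makes $x^*$ a critical point of the problem with frozen scenarios, but does not say of what kind. In fact $x^*$ may be a strict local maximizer of the Lagrangian. We show that the dimension of the uncertainty limits how far this can go.

Theorem 3.1 gives a solution of (1.2) whose Lagrangian has Morse index at most

$$N=1+\sum_{i\text{ active}}(1+k_i).$$

Here $k_i\le\dim V_i$ when nearly worst scenarios can be selected continuously. For other preconcave constraints we put $k_i=\infty$. Under the constraint qualification, the theorem also shows that $x^*$ stays locally nondominated when each $V_i$ is cut down to any compact neighborhood of the scenarios occurring in such solutions. This second assertion holds for $N=\infty$ too.

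Theorem 3.2 turns the index bound into a condition on one Hessian when the data are smooth in $x$. It is informative when $\dim E>N$. Theorem 3.3 shows that neither bound can be lowered. Clarke regularity and reflexivity are not used. We take the $V_i$ compact Hausdorff instead of sequentially compact. The two notions agree for metrizable sets and for the weak topology of a Banach space, and we make no claim for sets where they differ.

Two special cases show how these results relate to earlier work.

**Case 1.** For $f^L=f^U$, (1.1) is an ordinary robust program, and our proofs apply with $N$ lowered by one. Lee and Son [4] proved (1.2) for concave uncertainty. Later first-order rules [5–7] drop concavity at the price of a convex hull over the active scenarios, while [8] keeps one maximizer in smooth minimax problems. The second-order minimax conditions in [9,10] use derivatives in the inner variable. At a nondegenerate interior maximizer, an index bound follows at once from the Schur complement formula in [9]. Here the worst case may be degenerate or nonunique, and no differentiability in $v_i$ is assumed.

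**Case 2.** If every $V_i$ is a point, (1.1) is the interval-valued problem of [2]. For smooth scalar problems with finitely many constraints, Arutyunov [11] found multipliers whose Hessian has index bounded by the number of constraints; see [12] for set constraints. This is the closest earlier result, and Theorem 3.2 recovers its index bound for inequalities. A robust constraint is an infinite family of inequalities, which may span an infinite-dimensional space even when $V_i$ is an interval. Our theorems show that it counts as only $1+k_i$ constraints.

Several ideas in the proofs come from elsewhere. Agrachev's approach to quadratic inequalities [14] studies the sets where a Lagrangian has a given sign as the multiplier varies. Index estimates by the dimension of a family are classical for min-max critical points [15]. Playing two continuous strategies against each other is a standard minimax device [16, Chapter 6]. Restricting attention to nearly stationary multipliers goes back to Levitin, Milyutin and Osmolovskii [13]. Our main topological tool is a selection theorem of Gutev [17], a finite-dimensional counterpart of Uspenskij's [18].

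## 2 Preliminaries

Let $E$ be a real Banach space and fix $x^*\in E$. We write $B_\rho$ for the open ball with center $x^*$ and radius $\rho$, and work in a fixed ball $B=B_R$. A polytope is the convex hull of finitely many points.

For a Lipschitz function $h$ on $B$, Clarke's directional derivative and generalized gradient are

$$
h^\circ(x;d)=\limsup_{y\to x,\ t\downarrow0}\frac{h(y+td)-h(y)}t,\qquad \partial h(x)=\{\xi\in E^*:\langle\xi,\cdot\rangle\le h^\circ(x;\cdot)\}.
$$

The set $\partial h(x)$ is convex and weak\* compact with support function $h^\circ(x;\cdot)$, and $h^\circ(\cdot\,;d)$ is upper semicontinuous (u.s.c.) [19, Section 2.1]. For functions of $(x,v)$, all derivatives refer to $x$.

**Definition 2.1.** Let $g:B\times V\to\mathbb R$, where $V$ lies in a Hausdorff topological vector space. We call $g$ *preconcave* with kernel $\eta$ if, for all $u,v\in V$, $t\in[0,1]$ and $x\in B$,

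$$v+t\eta(u,v)\in V,\qquad g(x,v+t\eta(u,v))\ge tg(x,u)+(1-t)g(x,v).$$

For an arbitrary set $V$, we call $g$ *concavelike* (cf. [20]) if for all $u,v\in V$ some $v'\in V$ satisfies $2g(\cdot,v')\ge g(\cdot,u)+g(\cdot,v)$ on $B$.

Every preconcave function is concavelike.

We denote covering dimension by $\dim$. For compact Hausdorff spaces it does not increase on passing to a closed subset, and $\dim(X\times Y)\le\dim X+\dim Y$. Compact subsets of $\mathbb R^k$ have dimension at most $k$ [21].

**Definition 2.2.** Let $V$ be compact Hausdorff and let $g$ be u.s.c. Put $\phi(x)=\max_{v\in V}g(x,v)$, and let $V(x)$ be the set of maximizers.

(a) An *$\varepsilon$-response* on $P\subset B$ is a map $\sigma:P\to V$ with $g(x,\sigma(x))\ge\phi(x)-\varepsilon$ on $P$. We say that $g$ has *continuous responses* if there is a continuous $\varepsilon$-response on every polytope $P\subset B$, for every $\varepsilon>0$.

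(b) Let $A(\rho)$ be the closure of $\bigcup_{x\in B_\rho}V(x)$. The *worst-case dimension* of $g$ at $x^*$ is $\min_{0<\rho\le R}\dim A(\rho)$.

Let $\mathbb D^l$ be the closed unit ball of $\mathbb R^l$ and $\mathbb S^{l-1}$ its boundary. Thus $\mathbb D^0$ is a point and $\mathbb S^{-1}=\emptyset$.

**Theorem 2.3** (Gutev [17, Theorem 3.1]). *Let $X$ be compact Hausdorff with $\dim X\le n$. Let $\Gamma_0\subset\dots\subset\Gamma_n$ be set-valued maps from $X$ to $E$ with nonempty values. Suppose that*

*(a) the set $\{w:C\subset\Gamma_l(w)\}$ is open for every $l$ and every compact $C\subset E$;*

*(b) for $l<n$ and $w\in X$, every continuous map of a sphere of dimension at most $l$ into $\Gamma_l(w)$ is null-homotopic in $\Gamma_{l+1}(w)$.*

*Then $\Gamma_n$ has a continuous selection.*

**Definition 2.4.** A feasible point $x^*$ of (1.1) is *locally nondominated* if some neighborhood of it contains no feasible $x$ with $f^L(x)<f^L(x^*)$ and $f^U(x)<f^U(x^*)$.

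The nondominated solutions of [2,3] are locally nondominated. The next definition gives a Morse index that needs no derivatives.

**Definition 2.5.** Let $W$ be a topological space and $\mathcal L:B\times W\to\mathbb R$. Put $\Omega(w)=\{x\in B:\mathcal L(x,w)<0\}$.

A set $O\subset W$ is *$n$-trivial* if for every $\varepsilon\in(0,R]$ there is $\delta\in(0,\varepsilon]$ with the following property. For all $w\in O$ and $0\le l<n$, every continuous map $\mathbb S^{l-1}\to\Omega(w)\cap B_\delta$ extends to a continuous map $\mathbb D^l\to\Omega(w)\cap B_\varepsilon$.

The *Morse index* $\iota(w)\in\{0,1,\dots,\infty\}$ is the supremum of those $n$ for which $w$ has an $n$-trivial neighborhood.

For $l=0$ the requirement means $\Omega(w)\cap B_\varepsilon\ne\emptyset$. It suffices to check small $\varepsilon$. Finite unions of $n$-trivial sets are $n$-trivial, and each set $\{\iota\le n\}$ is closed.

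For a quadratic form $Q$, we write $\operatorname{ind}Q$ for the supremum of the dimensions of subspaces on which $Q$ is negative definite.

**Example 2.1.** Let $W$ be a point, $x^*=0$, and let $\mathcal L$ be a nondegenerate quadratic form on $\mathbb R^p$ with $\operatorname{ind}\mathcal L=\nu$. The sets $\Omega\cap B_\varepsilon$ have the homotopy type of $\mathbb S^{\nu-1}$, and the inclusions between them are homotopy equivalences. Hence $\iota=\nu$.

**Example 2.2.** Let $G(x)$ be a symmetric $p\times p$ matrix depending continuously on $x$. Let $V$ consist of the positive semidefinite matrices of trace one, and put $g(x,v)=\operatorname{tr}(G(x)v)$. If the largest eigenvalue of $G(x^*)$ has multiplicity $s$, all worst cases near $x^*$ have rank at most $s$. The worst-case dimension is therefore at most $ps-s(s-1)/2-1$, whereas $\dim V=p(p+1)/2-1$.

## 3 Robust KKT optimality conditions with a bound on the Morse index

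Let $x^*$ be feasible for (1.1). We write $\phi_i$, $V_i(x)$ and $A_i(\rho)$ for the objects of Definition 2.2 attached to $g_i$, and $I=\{i:\phi_i(x^*)=0\}$ for the set of active constraints.

**Assumptions:**

**(H1)** Each $V_i$ is a nonempty compact Hausdorff space, and $g_i:B\times V_i\to\mathbb R$ is u.s.c.

**(H2)** The functions $f^L$, $f^U$ and all $g_i(\cdot,v)$ are Lipschitz on $B$ with one constant $\kappa>0$.

**(H3)** For $i\in I$ and $d\in E$, the function $(x,v)\mapsto g_i^\circ(x,v;d)$ is u.s.c. at every point of $\{x^*\}\times V_i(x^*)$.

**(H4)** For each $i\in I$, $g_i$ is concavelike or has continuous responses.

For compact Hausdorff $V_i$, all four follow from the hypotheses of [3, Theorem 3.1]. Lemma 3.4 gives sufficient conditions for continuous responses.

For $i\in I$, let $k_i$ be the worst-case dimension of $g_i$ if $g_i$ has continuous responses, and let $k_i=\infty$ otherwise. Set

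$$N=1+\sum_{i\in I}(1+k_i).$$

To treat the objective and the constraints alike, put $J=\{L,U\}\cup I$, $g_L=f^L-f^L(x^*)$ and $g_U=f^U-f^U(x^*)$, with one-point sets $V_L,V_U$. Let $\Delta$ be the unit simplex in $\mathbb R^J$, and define

$$
W=\Delta\times\prod_{j\in J}V_j,\qquad M=\Delta\times\prod_{j\in J}V_j(x^*),\qquad \mathcal L(x,w)=\sum_{j\in J}\lambda_jg_j(x,v_j)\quad\text{for }w=(\lambda,v).
$$

The Lagrangian $\mathcal L$ is u.s.c. and $\kappa$-Lipschitz in $x$, and $\mathcal L(x^*,\cdot)\le0$. The index $\iota$ always refers to this family. Let

$$\Lambda=\Big\{(\lambda,v)\in M:\ 0\in\sum_{j\in J}\lambda_j\partial g_j(x^*,v_j)\Big\}.$$

Every element of $\Lambda$ satisfies (1.2), once the inactive constraints are given zero multipliers. The constraint qualification is

$$\text{(ENMFCQ)}\qquad \exists d\in E:\quad g_i^\circ(x^*,v;d)<0\quad\forall i\in I,\ v\in V_i(x^*).$$

In this notation, the theorem of [3] says that $\Lambda\neq\emptyset$, and that $\lambda_L+\lambda_U>0$ under the ENMFCQ.

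**Theorem 3.1.** *Assume (H1)–(H4), and let $x^*$ be locally nondominated. Put $Z=\{w\in\Lambda:\iota(w)\le N\}$.*

*(i) The set $Z$ is nonempty and compact.*

*(ii) For every open $O\subset W$ containing $Z$ there is $\delta>0$ such that*

$$\text{every }x\in B_\delta\text{ satisfies }\mathcal L(x,w)\ge0\text{ for some }w\in O. \tag{3.1}$$

*(iii) Suppose that the ENMFCQ holds. Then $\lambda_L+\lambda_U>0$ on $Z$. Moreover, $x^*$ remains locally nondominated if each $V_i$, $i\in I$, is replaced by any compact neighborhood $V_i'\subset V_i$ of $\{v_i:(\lambda,v)\in Z\}$.*

Lemma 3.6 turns (i) into a direct test. For $w\in Z$, there is no subspace $Y$ with $N<\dim Y<\infty$ along which all Lagrangians $\mathcal L(\cdot,w')$, $w'$ near $w$, are strictly concave on a common ball about $x^*$. For smooth data we obtain a finer statement that involves $w$ alone.

**Theorem 3.2.** *Assume (H1), (H2) and $N<\infty$, and let $x^*$ be locally nondominated. Suppose that each $g_j$, $j\in J$, is twice Fréchet differentiable in $x$, with $Dg_j$ and $D^2g_j$ continuous on $B\times V_j$. Put*

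$$K=\{d\in E:Dg_j(x^*,v)d=0\ \ \forall j\in J,\ v\in V_j(x^*)\},\qquad Q_w(d)=D^2\mathcal L(x^*,w)(d,d).$$

*Then some $w\in M$ satisfies*

$$D\mathcal L(x^*,w)=0,\qquad \operatorname{ind}(Q_w|_K)+\operatorname{codim}K\le N. \tag{3.2}$$

The third theorem is a converse. In the nondegenerate case, (3.2) is the only restriction that optimality places on the functions of a single scenario.

**Theorem 3.3.** *Let $E=\mathbb R^n$, $x^*=0$, $J=\{L,U,1,\dots,m\}$, and let $p_1,\dots,p_m\ge0$ be integers. Let $\gamma_j$, $j\in J$, be $C^2$ functions vanishing at $0$. Suppose that their gradients at $0$ have rank $m+1$, and that $\sum_j\lambda_j\nabla\gamma_j(0)=0$ for some $\lambda\in\Delta$ with positive entries. Let $K$ be the common kernel of these gradients, and suppose that the Hessian form $Q$ of $\sum_j\lambda_j\gamma_j$ at $0$ is nondegenerate on $K$. The following are equivalent:*

*(a) $\operatorname{ind}(Q|_K)\le p_1+\dots+p_m$.*

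*(b) Some problem (1.1) satisfies all hypotheses of Theorem 3.2, including local nondominance of $0$, with $f=[\gamma_L,\gamma_U+1]$ near $0$, $V_i=\mathbb D^{p_i}$, $g_i$ concave in $v$, $V_i(0)=\{0\}$ and $g_i(\cdot,0)=\gamma_i$.*

*Moreover, for every $m$ and all finite values of $k_1,\dots,k_m$, there is a problem with quadratic data, concave in $v$, that satisfies the ENMFCQ and the hypotheses of Theorems 3.1 and 3.2, and for which $\Lambda$ is a single point $w$ with $\iota(w)=N$ and equality in (3.2).*

The proofs rest on five lemmas.

**Lemma 3.4.** *Let $g:B\times V\to\mathbb R$ satisfy (H1) and (H2), with $\phi(x^*)=0$.*

*(i) If $V$ is a convex subset of a Hausdorff topological vector space and each $g(x,\cdot)$ is quasiconcave, then $g$ has continuous responses.*

*(ii) The same holds if $g$ is preconcave and each $\eta(u,\cdot)$ is continuous.*

*(iii) If $g$ is concavelike, then on each polytope $P\subset B$ and for each $\varepsilon>0$ there is an $\varepsilon$-response $\sigma$ such that $x\mapsto g(\cdot,\sigma(x))|_P$ is continuous from $P$ to $C(P)$. If, in addition, countably many of the functions $g(z,\cdot)$ separate the points of $V$, then $g$ has continuous responses.*

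**Proof.** Fix $P$ and $\varepsilon$. The open sets $\{x:g(x,v)>\phi(x)-\varepsilon/2\}$, $v\in V$, cover $P$. Take a finite subcover, indexed by $v_1,\dots,v_q$, and a subordinate partition of unity $(\alpha_l)$.

(i) The map $\sigma=\sum_l\alpha_lv_l$ is a continuous $\varepsilon$-response.

(ii) Replace $\alpha_l$ by $(1-\theta)\alpha_l+\theta/q$ with a small $\theta>0$. The weights are then positive, and $\sum_l\alpha_l(x)g(x,v_l)\ge\phi(x)-\varepsilon$ on $P$. Define

$$s_1=v_1,\qquad s_l=s_{l-1}+\frac{\alpha_l}{\alpha_1+\dots+\alpha_l}\,\eta(v_l,s_{l-1}).$$

Then $s_q:P\to V$ is continuous, and induction gives $g(x,s_q(x))\ge\sum_l\alpha_l(x)g(x,v_l)$.

(iii) Choose a sequence $(z_n)_{n\ge1}$ in $B$ that contains a dense subset of $P$, and also the separating points if they are given. The function

$$\Psi(v)=-\sum_n2^{-n}e^{-g(z_n,v)}$$

is finite, negative and u.s.c. Put $\tau=\varepsilon e^{-3\kappa R}$. Let $\sigma(x)$ maximize $g(x,\cdot)+\tau\Psi$, and let $\mu(x)$ be the maximum. The function $\mu$ is Lipschitz.

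For $v\in V(x)$ we have $g(\cdot,v)\ge-3\kappa R$ on $B$. Hence $g(x,\sigma(x))\ge\mu(x)\ge\phi(x)-\varepsilon$. Since $g$ is concavelike and $-e^{-s}$ is increasing and strictly concave, any two maximizers for the same $x$ give the same value at every $z_n$.

Let $x_r\to x$ in $P$. The numbers $g(z_n,\sigma(x_r))$ are uniformly bounded. So every subsequence has a further subsequence along which they converge, for each $n$, to some $b_n$. Let $v$ be a cluster point of $\sigma(x_r)$ along it. Upper semicontinuity gives

$$g(z_n,v)\ge b_n,\qquad g(x,v)\ge\mu(x)+\tau\sum_n2^{-n}e^{-b_n}.$$

As $g(x,v)+\tau\Psi(v)\le\mu(x)$, the point $v$ is a maximizer for $x$, and $b_n=g(z_n,v)=g(z_n,\sigma(x))$. Thus $g(\cdot,\sigma(x_r))\to g(\cdot,\sigma(x))$ at every $z_n$, and by (H2) uniformly on $P$.

In the separating case the maximizer is unique. Every cluster point of $\sigma(x_r)$ is a maximizer for $x$, so $\sigma(x_r)\to\sigma(x)$. ∎

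**Lemma 3.5.** *Assume (H1)–(H3), and let $\bar w\in M\setminus\Lambda$. There are a unit vector $d$, numbers $c,\rho>0$ and an open neighborhood $O$ of $\bar w$, disjoint from $\Lambda$, such that*

$$\mathcal L(x+td,w)\le\mathcal L(x,w)-ct\qquad(w\in O,\ t\ge0,\ x,\,x+td\in B_\rho). \tag{3.3}$$

*Furthermore, $\iota(\bar w)=\infty$.*

**Proof.** Separating $0$ from the weak\* compact convex set $\sum_j\bar\lambda_j\partial g_j(x^*,\bar v_j)$ gives a unit vector $d$ with $\sum_j\bar\lambda_jg_j^\circ(x^*,\bar v_j;d)<0$. By upper semicontinuity, $\sum_j\lambda_jg_j^\circ(x,v_j;d)\le-c$ on some set $B_\rho\times O$. Hence $O\cap\Lambda=\emptyset$, and integration along segments yields (3.3).

Given $\varepsilon\le\rho$, put $t=\varepsilon/2$ and $\delta=\min\{t,ct/(2\kappa)\}$. Let $w\in O$. Since $\mathcal L(\cdot,w)\le\kappa\delta$ on $B_\delta$, the convex set $B_\delta+td$ lies in $\Omega(w)\cap B_\varepsilon$. Translation along $d$ moves $\Omega(w)\cap B_\delta$ into this convex set without leaving $\Omega(w)\cap B_\varepsilon$. So $O$ is $n$-trivial for every $n$. ∎

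**Lemma 3.6.** *Assume (H1) and (H2), and let $Y\subset E$ be a subspace of finite dimension $n\ge1$. Suppose that, for some $\rho>0$ and all $w$ in a neighborhood $O$ of $\bar w\in W$,*

*(a) the set $B_\rho\setminus\Omega(w)$ meets every translate of $Y$ in a convex set;*

*(b) $\min\{\mathcal L(x^*+y,w),\mathcal L(x^*-y,w)\}<0$ for all $y\in Y$ with $0<\|y\|<\rho$.*

*Then $\iota(\bar w)\ge n$. Both conditions hold if each $\mathcal L(\cdot,w)$, $w\in O$, is strictly concave on the segments in $B_\rho$ parallel to $Y$.*

**Proof.** The last assertion follows from $\mathcal L(x^*,w)\le0$. For the first, we may take $O$ compact. Give $Y$ a Euclidean norm $|\cdot|\ge\|\cdot\|$, fix $\varepsilon\le\rho$ and put $t=\varepsilon/2$.

*Step 1: a negative hemisphere.* For $w_0\in O$, consider the compact set

$$T=\{y\in Y:|y|=t,\ \mathcal L(x^*+y,w_0)\ge0\}.$$

If $0\in\operatorname{conv}T$, then $\operatorname{conv}T$ contains a point of $T$ and a negative multiple of that point. It therefore contains a pair $\pm y\ne0$, which (a) and (b) forbid. So there is a unit vector $e\in Y$ with $\langle e,\cdot\rangle>0$ on $T$.

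Thus $\mathcal L(x^*+\cdot,w_0)<0$ on the compact set $H_e=\{y\in Y:|y|=t,\ \langle e,y\rangle\le0\}$. By upper semicontinuity and compactness of $O$, there is $\delta\in(0,t]$ such that every $w\in O$ admits a unit vector $e$ with

$$B_\delta+H_e\subset\Omega(w). \tag{3.4}$$

This settles the case $l=0$ of Definition 2.5.

*Step 2: contracting spheres.* Fix $w\in O$, a vector $e$ as in (3.4), and a continuous map $\gamma:\mathbb S^{l-1}\to\Omega(w)\cap B_\delta$ with $1\le l<n$. The sets

$$C(s)=\{y\in Y:|y|\le t,\ \mathcal L(\gamma(s)+y,w)\ge0\}$$

are convex and omit $0$, and the graph of $C$ is compact. Separation and a smooth partition of unity give a smooth map $p:\mathbb S^{l-1}\to Y$ with $\langle p(s),\cdot\rangle>0$ on $C(s)$.

This property survives the addition of a small constant vector to $p$. Since $l<n$, the set $\{p(s)+\tau e:s\in\mathbb S^{l-1},\ \tau\ge0\}$ has measure zero in $Y$. We may therefore assume that it omits $0$. Then $p_\theta(s)=(1-\theta)p(s)+\theta e$ is nonzero for all $\theta\in[0,1]$.

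First deform $\gamma$ through $\gamma(s)-\tau p(s)/|p(s)|$, $0\le\tau\le t$. These points lie in $\Omega(w)$ by the choice of $p$.

Continue through $\gamma(s)+y_\theta(s)$, where $y_\theta=-tp_\theta/|p_\theta|$. Because $\langle p_\theta,y_\theta\rangle<0$, either $\langle p,y_\theta\rangle<0$ or $\langle e,y_\theta\rangle<0$. In the first case $y_\theta(s)\notin C(s)$, and in the second (3.4) applies.

The whole homotopy stays in $\Omega(w)\cap B_\varepsilon$ and ends in its convex subset $B_\delta-te$. Hence $\gamma$ extends over $\mathbb D^l$. ∎

Put $\Phi=\max_{j\in J}\phi_j$. The next two lemmas use optimality only through the condition

$$\Phi\ge0\quad\text{near }x^*. \tag{3.5}$$

They share one construction. Let $P\subset B$ be a polytope on which $\Phi\ge0$, and let $\sigma_j$ be $\varepsilon$-responses of the $g_j$ on $P$. Define

$$\lambda_j(x)=\frac{(\phi_j(x)+\varepsilon)^+}{\sum_{j'\in J}(\phi_{j'}(x)+\varepsilon)^+},\qquad \sigma(x)=\big(\lambda(x),(\sigma_j(x))_{j\in J}\big)\in W.$$

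Then $\lambda$ is continuous and

$$\mathcal L(x,\sigma(x))\ge-2\varepsilon\qquad(x\in P). \tag{3.6}$$

**Lemma 3.7.** *Assume (H1)–(H4) and (3.5). For every open $O\supset\Lambda$, (3.1) holds with some $\delta>0$.*

**Proof.** By Lemma 3.5, $\Lambda$ is compact. Choose an open set $O_0\supset\Lambda$ with closure in $O$. Cover $M\setminus O_0$ by open sets $O_1,\dots,O_q$ that satisfy (3.3) with unit vectors $d_1,\dots,d_q$ and common constants $c,\rho$.

The compact sets $M_\theta=\Delta\times\prod_j\{v:g_j(x^*,v)\ge-\theta\}$ decrease to $M$ as $\theta\downarrow0$. Fix $\theta>0$ with $M_\theta\subset O_0\cup\dots\cup O_q$. Choose $t>0$ with $2t\le\rho$, $8\kappa t\le\theta$ and $\Phi\ge0$ on $B_{2t}$. Put $\delta=\min\{t,ct/(2\kappa)\}$.

Suppose that $\mathcal L(x_0,\cdot)<0$ on $O$ for some $x_0\in B_\delta$. Then $\mathcal L(x_0,\cdot)\le-a$ on $O_0$ for some $a\in(0,ct/2]$. Let

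$$P=\operatorname{conv}\{x_0,\,x_0+td_1,\dots,x_0+td_q\}\subset B_{2t},$$

and let $0<\varepsilon\le\theta/2$. For each $j$ take an $\varepsilon$-response $\sigma_j$ on $P$ that is either continuous or as in Lemma 3.4(iii). Since $g_j(x^*,\sigma_j(x))\ge-4\kappa t-\varepsilon$, we have $\sigma(P)\subset M_\theta$.

For $0\le l\le q$, let $P_l$ be the interior in $P$ of the set of $x$ for which some $w\in O_l$ satisfies

$$|\mathcal L(\cdot,\sigma(x))-\mathcal L(\cdot,w)|\le\varepsilon\quad\text{on }P.$$

These sets cover $P$. Indeed, suppose that $\sigma(x')\in O_l$. For $x$ near $x'$, a suitable $w$ is obtained from $\sigma(x)$ by replacing $\sigma_j(x)$ with $\sigma_j(x')$ for each discontinuous $\sigma_j$.

Take a partition of unity $\alpha_0,\dots,\alpha_q$ subordinate to $(P_l)$. Brouwer's theorem gives $x\in P$ with

$$x=x_0+t\sum_{l\ge1}\alpha_l(x)d_l.$$

Add the nonzero terms of this sum one at a time. All intermediate points lie in $P$, and at each step (3.3) holds for $\mathcal L(\cdot,\sigma(x))$ with an error of at most $2\varepsilon$. Therefore

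$$\mathcal L(x,\sigma(x))\le\mathcal L(x_0,\sigma(x))-ct(1-\alpha_0(x))+2q\varepsilon.$$

If $\alpha_0(x)>0$, the first term on the right is at most $-a+\varepsilon$. If $\alpha_0(x)=0$, the first two terms add up to at most $\kappa\delta-ct\le-a$. In both cases (3.6) gives $a\le(2q+3)\varepsilon$, which fails for small $\varepsilon$. ∎

**Lemma 3.8.** *Assume (H1), (H2), (3.5) and $N<\infty$. For every open $O\supset\{w\in M:\iota(w)\le N\}$, (3.1) holds with some $\delta>0$.*

**Proof.** Every point of the compact set $M\setminus O$ has index at least $N+1$. Hence $M\setminus O$ lies in an open $(N+1)$-trivial set $O'$.

By (H1) and (H2), $g_j(x^*,\cdot)\ge-2\kappa\rho$ on $A_j(\rho)$. So the compact sets $\Delta\times\prod_jA_j(\rho)$ decrease to $M$ as $\rho\downarrow0$. Fix $\rho$ so small that $\Phi\ge0$ on $B_\rho$, that $\dim A_i(\rho)=k_i$ for $i\in I$, and that

$$A:=\Delta\times\prod_jA_j(\rho)\subset O\cup O'.$$

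Since $\dim\Delta=1+|I|$, we have $\dim A\le N$. Put $\delta_N=\rho$. For $l=N,\dots,1$, let $\delta_{l-1}$ be the number that Definition 2.5 assigns to $O'$ and $\varepsilon=\delta_l$. We claim that (3.1) holds with $\delta=\delta_0$.

Suppose instead that $\mathcal L(x_0,\cdot)<0$ on $O$ for some $x_0\in B_{\delta_0}$.

*Step 1: a continuous reply to every tuple.* For $0\le l\le N$, define

$$\Gamma_l(w)=\begin{cases}\Omega(w)\cap B_{\delta_l},&w\in A\cap O',\\ \{x_0\},&w\in A\setminus O'.\end{cases}$$

These sets are nonempty and increase with $l$. They satisfy Theorem 2.3(b) by the choice of the radii.

To check (a), let $C\subset\Gamma_l(w)$ be compact. If $w\in O'$, the inclusion persists near $w$ because $\mathcal L$ is u.s.c. If $w\notin O'$, then $w\in O$ and $C\subset\{x_0\}$, while $x_0\in\Gamma_l(w')$ for all $w'\in A\cap O$.

Theorem 2.3 now gives a continuous map $u:A\to B_\rho$ with $\mathcal L(u(w),w)<0$. By compactness, $\mathcal L(u(w),w)\le-3c$ on $A$ for some $c>0$.

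*Step 2: a fixed point.* A Schauder projection moves the compact set $u(A)$ into a polytope $P\subset B_\rho$, displacing each point by less than $c/\kappa$. By Tietze's theorem and a retraction onto $P$, the resulting map extends to a continuous map $\tilde u:W\to P$. The open set

$$G=\{w\in W:\mathcal L(\tilde u(w),w)<-c\}$$

contains the compact product $A$. It therefore contains $\Delta\times\prod_jG_j$ for some open sets $G_j\supset A_j(\rho)$.

On the compact set $P\times(V_j\setminus G_j)$, the u.s.c. function $g_j-\phi_j$ is negative. So for a sufficiently small $\varepsilon<c/2$, every $\varepsilon$-response of $g_j$ on $P$ takes values in $G_j$. As $N<\infty$, the responses can be chosen continuous. Then $\sigma:P\to G$ is continuous.

By Brouwer's theorem, $x=\tilde u(\sigma(x))$ for some $x\in P$. Thus $\mathcal L(x,\sigma(x))<-c<-2\varepsilon$, contrary to (3.6). ∎

**Proof of Theorem 3.1.** The inactive constraints hold throughout a neighborhood of $x^*$. A point near $x^*$ with $\Phi<0$ would therefore be feasible and would lower both endpoints of $f$. Hence (3.5) holds.

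If $N=\infty$, then $Z=\Lambda$, and (ii) is Lemma 3.7. If $N<\infty$, then $Z=\{w\in M:\iota(w)\le N\}$ by Lemma 3.5, and (ii) is Lemma 3.8. In both cases $Z$ is closed in $M$. It is nonempty because (3.1) fails for $O=\emptyset$. This proves (i) and (ii).

Now let $d$ be given by the ENMFCQ. Every $(\lambda,v)\in\Lambda$ satisfies $\sum_j\lambda_jg_j^\circ(x^*,v_j;d)\ge0$, which rules out $\lambda_L=\lambda_U=0$.

Let $\Phi'$ be defined like $\Phi$, with $V_i'$ in place of $V_i$. Apply (ii) to the set of tuples with $v_i\in\operatorname{int}V_i'$ for all $i\in I$. This shows that $\Phi'\ge0$ on some $B_\delta$.

By (H1)–(H3) and compactness, we can decrease $\delta$ and find $c>0$ and open sets $G_i\supset V_i(x^*)$ such that

$$g_i^\circ(\cdot,\cdot\,;d)\le-c\ \text{ on }B_\delta\times G_i,\qquad g_i\le-c\ \text{ on }B_\delta\times(V_i\setminus G_i)\qquad(i\in I).$$

If some $x\in B_\delta$ were feasible for the reduced problem and lowered both endpoints of $f$, then $\Phi'(x+td)<0$ for small $t>0$. This contradiction proves (iii). ∎

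**Proof of Theorem 3.2.** We may assume that $x^*=0$. Condition (H3) follows from the continuity of the derivatives, and (H4) from $N<\infty$.

*Step 1: finite-dimensional $E$.* Give $E$ a Euclidean structure, and let $\pi$ be the orthogonal projection onto $K^\perp$. The gradients $\nabla g_j(0,v)$, with $j\in J$ and $v\in V_j(0)$, span $K^\perp$. By Theorem 3.1, their convex hull contains $0$. Choose finitely many of them, $a_1,\dots,a_s$, with both properties, and let $b$ be their average.

The function $h\mapsto\max_l\langle a_l-b,h\rangle$ is nonnegative and depends only on $\pi h$. If it vanishes at $h$, all the numbers $\langle a_l,h\rangle$ are equal. They are then zero, so $h\in K$. Hence this function is at least $c|\pi h|$ for some $c>0$. Taylor's formula gives $C>0$ such that

$$\Phi(h)\ge\langle b,h\rangle+c|\pi h|-C|h|^2\quad\text{near }0.$$

For $0<\tau\le1$, put

$$\Psi_\tau(h)=\tau\langle b,h\rangle+\tau^{-1}|\pi h|^2-\tau C|h|^2.$$

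For small $h$ with $|h|\le c\tau^2$, the last inequality and (3.5) give $\Psi_\tau(h)\le\tau\Phi(h)\le\Phi(h)$.

The functions $g_j-\Psi_\tau$, $j\in J$, therefore satisfy (3.5). They have the same worst-case sets and responses as the $g_j$, and their Lagrangian is $\mathcal L-\Psi_\tau$. Lemma 3.8 shows that some $w_\tau\in M$ has index at most $N$ for this family. By Lemma 3.5,

$$\nabla\mathcal L(0,w_\tau)=\tau b.$$

The Hessian form of $\mathcal L(\cdot,w_\tau)-\Psi_\tau$ at $0$ is

$$q_\tau=Q_{w_\tau}-2\tau^{-1}|\pi(\cdot)|^2+2\tau C|\cdot|^2.$$

If $q_\tau$ is negative definite on a subspace, then so are the Hessians at all points near $(0,w_\tau)$. Lemma 3.6 thus gives $\operatorname{ind}q_\tau\le N$.

Let $w\in M$ be a cluster point of $(w_\tau)$ as $\tau\downarrow0$. Then $\nabla\mathcal L(0,w)=0$. Suppose that $Q_w\le-2\beta|\cdot|^2$ on a subspace $Y\subset K$, where $\beta>0$. Let $C'$ bound the norms of the Hessians $D^2\mathcal L(0,\cdot)$ on $M$. There are arbitrarily small $\tau$ with $Q_{w_\tau}\le-\beta|\cdot|^2$ on $Y$. For these $\tau$, and for $y\in Y$ and $z\in K^\perp$,

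$$q_\tau(y+z)\le-\beta|y|^2+2C'|y||z|+(C'-2\tau^{-1})|z|^2+2\tau C(|y|^2+|z|^2).$$

For small $\tau$ the right side is negative unless $y=z=0$. Hence $\dim Y+\dim K^\perp\le N$, which proves (3.2).

*Step 2: general $E$.* We use finite-dimensional approximation, in the manner of [11]. For a finite-dimensional subspace $F\subset E$, let $Z_F$ be the set of $w\in M$ with

$$D\mathcal L(0,w)|_F=0,\qquad \operatorname{ind}(Q_w|_{K\cap F})+\dim\big(F/(K\cap F)\big)\le N.$$

Restricting the problem to $F$ preserves continuous responses and does not increase any $k_i$. So $Z_F\ne\emptyset$ by Step 1.

The set $Z_F$ is closed, because the index of a quadratic form is lower semicontinuous. It decreases as $F$ grows. By compactness of $M$, some $w$ belongs to every $Z_F$. Both terms on the left of the last inequality are nondecreasing in $F$, so taking the supremum over $F$ gives (3.2). ∎

**Proof of Theorem 3.3.** Assume (b). By the rank condition, the only stationary tuple in $M$ is $(\lambda,0)$. Also $\operatorname{codim}K=m+1$ and $N\le m+1+\sum_ip_i$. Thus (3.2) gives (a).

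Assume (a). Write $K=K_-\oplus K_+$, where the summands are $Q$-orthogonal, and $Q$ is negative definite on $K_-$ and positive definite on $K_+$. Since $\dim K_-\le\sum_ip_i$, there are linear maps $T_i:\mathbb R^n\to\mathbb R^{p_i}$ whose common kernel meets $K$ exactly in $K_+$. After multiplying them by a large constant, the form

$$\tilde Q=Q+\sum_i\lambda_i|T_i(\cdot)|^2$$

is positive definite on $K$. Define

$$g_i(x,v)=\gamma_i(x)+\langle v,T_ix\rangle-\tfrac12|v|^2,\qquad v\in\mathbb D^{p_i}.$$

These functions have continuous responses by Lemma 3.4(i), and $\phi_i(x)=\gamma_i(x)+\frac12|T_ix|^2$ near $0$.

Suppose that $0\ne x_r\to0$ with $\Phi(x_r)\le0$. We may assume that $x_r/|x_r|\to d$. Then $\langle\nabla\gamma_j(0),d\rangle\le0$ for all $j$, and positivity of $\lambda$ forces $d\in K$. The function $\sum_j\lambda_j\phi_j$ vanishes at $0$ together with its gradient, and it is nonpositive at $x_r$. Hence $\tilde Q(d)\le0$, a contradiction. So $\Phi>0$ on a punctured neighborhood of $0$, which proves (b).

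For the last assertion, let $p_i$ be the prescribed values and put $n=m+1+\sum_ip_i$. Take linear forms $\ell_j$, $j\in J$, of rank $m+1$ and with sum zero, and set $\gamma_j(x)=\ell_j(x)-|x|^2$. Then $Q=-2|\cdot|^2$ and $\dim K=\sum_ip_i$, so (a) holds with equality.

In the problem constructed above, $\Lambda$ is a single point $w$. The ENMFCQ holds because $\ell_1,\dots,\ell_m$ are linearly independent. Every Lagrangian is strictly concave on $\mathbb R^n$, so Lemma 3.6 and Theorem 3.1 give

$$n\le\iota(w)\le N=m+1+\sum_ik_i\le n.$$

Since $k_i\le p_i$, it follows that $k_i=p_i$ for all $i$ and that $\iota(w)=N$. Finally, $\operatorname{ind}(Q|_K)+\operatorname{codim}K=n=N$. ∎
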